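# Estimation Without Memory Shrinkage: Quantum Memory Attains the Quantization Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classical machine with $m$ states can store the bias of a coin to accuracy $1/m$, but can learn it only to accuracy $1/\sqrt m$. We show that this loss disappears, even in the leading constant, when the memory is an $m$-dimensional quantum system. The samples and the estimate remain classical, and the update rule remains time-invariant. Any $K$-point nearest-neighbor quantizer of an unknown mean can be approximately implemented in dimension $K+O(\log K)$. Consequently, the dimension needed to estimate a mean reliably to accuracy $\delta$, in any norm on $\mathbb R^d$, is asymptotic to the covering number of the parameter set. This limit can be approached with $O(1/\delta^2)$ samples. The result includes learning a $k$-ary pmf in total variation. For a coin whose odds are known within a factor $2^\alpha$, we show that multiplicative accuracy $2^{\pm\delta}$ with error probability $\epsilon$ takes dimension $\Theta\big(\alpha/\delta+\sqrt{(\alpha/\delta)\log(1/\epsilon)}\big)$. The estimators rest on a small workspace that all candidate answers share coherently.**

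## I. Introduction

Does it take more memory to learn a parameter than to store it? For a coin and a classical processor, it takes much more. Hellman and Cover [7] showed that order $1/\delta$ states are needed merely to separate two known biases that are $\delta$ apart. Leighton and Rivest [12] showed that estimation to accuracy $\delta$ needs order $1/\delta^2$ states, although only order $1/\delta$ different answers are needed. Jain and Tyagi [9] explained the gap as *memory shrinkage*: any $m$-state estimator has only $O(\sqrt m)$ states effectively available at some value of the bias. They proved that multiplicative accuracy $2^{\pm\delta}$ over a range of ratio $2^\alpha$ takes between $\Omega(\alpha/\delta^2)$ and $O((\alpha/\delta^2)\log(1/\epsilon))$ states. They also asked how the memory depends on the error probability $\epsilon$, and what happens for larger alphabets.

We show that shrinkage is a property of classical memory. A quantum memory can use all but a logarithmic number of its dimensions to hold distinct answers, and still find the right one. For a $k$-ary pmf, and more generally for a mean in any norm on $\mathbb R^d$, the required dimension is asymptotic to the number of $\delta$-balls needed to cover the parameter set. A device that was simply told the parameter would need as much. A factor $1+\eta$ above this limit, for any fixed $\eta>0$, suffices to reach the optimal order of samples as well.

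For the problem of [9], we determine the quantum memory requirement up to universal constants in all three parameters. Besides the quadratic saving, confidence turns out to be almost free. It does not affect the order of the dimension until $\epsilon$ is exponentially small in $\alpha/\delta$. Beyond that point, the dimension grows only as $\sqrt{\log(1/\epsilon)}$.

Our estimator holds one candidate answer at a time. It abandons the candidate at a rate proportional to a high power of its distance from the truth. A classical machine that leaves a candidate to run a test must remember which candidate it left. A quantum machine can keep this information in the coherence between the candidate and the workspace, so a single workspace serves every candidate. Its size is then added to the number of answers, instead of multiplying it.

The closest earlier work is by Aaronson and Drucker [1]. They showed that a qubit, with two halting states, can distinguish two arbitrarily close known biases with constant advantage. They also showed that limiting acceptance probabilities in dimension $m$ are rational functions of degree at most $m^2$. We use both ideas. Kindler and O'Donnell [10] proved that no fixed quantum automaton separates a fair coin from all biased ones. We know of no earlier bounds for estimation in this model. The test of [1], combined with bisection, gives the order $1/\delta$ at fixed $\epsilon$; the leading constant and the dependence on $\epsilon$ come from the shared workspace. Classically, Hellman [6] attained the quantization limit for a Gaussian mean by exploiting unbounded likelihood ratios, which a coin does not offer. See [3] for a survey of the classical theory.

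Two ingredients come from physics. Accumulating population in states that almost never decay is the principle of velocity-selective coherent population trapping [2]. Lemma 6 is a version of adiabatic elimination (cf. [14]), which we prove in the form needed here.

Section II states the model and the results. Section III proves the no-shrinkage theorem and the lower bounds. Section IV constructs the optimal estimators, and Section V discusses what remains open.

## II. Formulation and main results

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$, with unknown mean $\mu$ and $\mathbb E|X_1-\mu|_2^2\le\sigma^2$ for a known $\sigma$. The mean lies in a known compact convex set $\Theta$ with nonempty interior, and errors are measured in a norm $\|\cdot\|$. Let $N(\delta)$ be the least number of closed balls of radius $\delta$ that cover $\Theta$. Centers and estimates may lie anywhere in $\mathbb R^d$.

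A $k$-ary pmf is the case $d=k-1$, with $X_t$ the vector of indicators of the first $k-1$ letters. Total variation is then a norm on $\mathbb R^d$. Tomography of a quantum state of fixed dimension, in trace distance, is another case: apply a fixed informationally complete measurement to each copy, and let $X_t$ be the unbiased linear estimate from that outcome.

A *state* on $\mathbb C^m$ is a positive semidefinite matrix of trace one. A *channel* is a completely positive trace-preserving map. A *measurement* is a finite family of positive semidefinite matrices $M_b$ that sum to the identity.

An *estimator of dimension $m$* consists of an initial state $\rho_0$, a measurable family of channels $\Phi_x$, a measurement, and an estimate for each outcome. On seeing $X_t$, it applies $\Phi_{X_t}$. If it is read at time $t$, outcome $b$ has probability $\operatorname{tr}(M_b\rho_t)$, where

$$\rho_t=(\mathbb E\,\Phi_{X_1})^t\rho_0,\qquad \rho_\infty=\lim_{t\to\infty}\frac1t\sum_{i<t}\rho_i .$$

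We write $\hat\mu_t$ for the resulting estimate. There is no clock and no separate classical register. The $m$-state estimators of [9] are the special case in which all states are diagonal and $t=\infty$.

### A. From memory-limited estimation to driven systems

Write $\mathcal D[J](\rho)=J\rho J^*-\frac12(J^*J\rho+\rho J^*J)$. A *generator* is a map $\mathcal L=-i[H,\cdot]+\sum_j\mathcal D[J_j]$ with $H$ Hermitian. For $T\geq 0$, the map $e^{T\mathcal L}$ is a channel [13], and hence a contraction for the trace norm on Hermitian matrices. A *driven system* is a family of generators

$$\mathcal L_u=\mathcal L_0-i\Big[\sum_{j=1}^d u_jH_j,\ \cdot\ \Big],\qquad u\in\mathbb R^d,$$

with each $H_j$ Hermitian.

Let $U\subset\mathbb R^d$ be compact. A family of pmfs $(\pi_u)_{u\in U}$ is *attainable in dimension $m$* if, for every $\xi>0$, there are a driven system on $\mathbb C^m$, a measurement, and a time $T$ with the following property. For every $u\in U$ and every state $\rho$, the outcome of measuring $e^{T\mathcal L_u}\rho$ has a law within $\xi$ of $\pi_u$ in total variation. Attainability is preserved by merging outcomes and by uniform limits.

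Samples can drive such a system at any magnification, at no cost in memory. This extends the small-rotation idea of [1]. The averaging argument is the one used in randomized Hamiltonian simulation [4].

**Proposition 1 (Zooming).** *Fix a driven system and $T,\xi>0$. There is a constant $C$ such that, for every $c\in\mathbb R^d$ and $\ell\in(0,2]$, there are channels $\Phi_x$ and an integer $n\le C/\ell^2$ satisfying*

$$\big\|(\mathbb E\,\Phi_{X_1})^n\rho-e^{T\mathcal L_u}\rho\big\|_1\le\xi,\qquad u=(\mu-c)/\ell,$$

*for every state $\rho$ and every source obeying the variance bound.*

*Proof.* Put $h=T/n$ and $\Phi_x=\exp(h\mathcal L_{(x-c)/\ell})$. Then $\mathcal L_{(X_1-c)/\ell}=\mathcal L_u+\mathcal K$, where $\mathbb E\mathcal K=0$ and $\|\mathcal K\|\le\beta|X_1-\mu|_2/\ell$. The constant $\beta$ depends only on the $H_j$. Both $\mathcal L_u$ and $\mathcal L_u+\mathcal K$ generate contractions, so two applications of Duhamel's formula give

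$$\Big\|\Phi_{X_1}-e^{h\mathcal L_u}-\int_0^he^{(h-s)\mathcal L_u}\mathcal Ke^{s\mathcal L_u}\,ds\Big\|\le\frac{h^2}{2}\|\mathcal K\|^2 .$$

The integral has mean zero. Taking expectations and telescoping over $n$ steps bounds the total error by $T^2\beta^2\sigma^2/(2n\ell^2)$. Choose the least $n\geq1$ that makes this at most $\xi$. □

Since $\rho$ is arbitrary, the proposition applies to the last $n$ samples before any time $t\ge n$. An attainable family is therefore reproduced within $2\xi$ at all such times, and also at $t=\infty$.

### B. The memory-complexity of estimation

Our first result says that finding an almost nearest codeword costs little more memory than storing it.

**Theorem 2 (No-shrinkage theorem).** *For every norm on $\mathbb R^d$ and every $\eta>0$, there is a constant $C_1$ for which the following holds. Let $z_1,\dots,z_K\in\mathbb R^d$ be distinct, let $U$ be compact, and let $0<\epsilon<1/2$. Then there is a constant $C_2$ such that, for every $c\in\mathbb R^d$ and $\ell\in(0,2]$, some estimator of dimension at most*

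$$K+C_1\ln(K/\epsilon)$$

*has the following guarantee. If $u=(\mu-c)/\ell\in U$ and $C_2/\ell^2\le t\le\infty$, then with probability at least $1-\epsilon$ its outcome $b$ at time $t$ satisfies*

$$\|u-z_b\|\le(1+\eta)\min_a\|u-z_a\|.\tag{1}$$

The least worst-case mean squared error of a classical $m$-state estimator for a coin is $\Theta(1/m)$ [12]. The quantum counterpart is as follows.

**Corollary 3.** *For a coin and $t=\infty$, the least worst-case mean squared error in dimension $m$ is $\Theta(1/m^2)$. For a bias drawn uniformly from $[0,1]$, the least mean squared error is $(1+o(1))/(12m^2)$.*

The value $1/(12m^2)$ is the distortion of the best $m$-level quantizer applied to the bias itself. Our main theorem gives the corresponding conclusion in every dimension, with a bound on the number of samples.

**Theorem 4.** *Fix $d$, the norm, $\Theta$, and $\sigma$.*

*(i) For all $\eta,\epsilon\in(0,1)$, there is a constant $C$ such that, for every sufficiently small $\delta$, some estimator of dimension at most $(1+\eta)N(\delta)$ satisfies*

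$$\mathbb P(\|\hat\mu_t-\mu\|>\delta)\le\epsilon\tag{2}$$

*for every source as above and every $t\ge C/\delta^2$.*

*(ii) Suppose an estimator satisfies (2) at some $t\le\infty$, for a class of sources whose means fill $\Theta$. Then, as $\delta\to0$, its dimension is at least*

$$\big(1-(d+2^d)\epsilon^{1/(d+1)}-o(1)\big)N(\delta).$$

For $\epsilon<1/2$, order $1/\delta^2$ samples are necessary even for a coin and unlimited memory.

*Remark 1.* At $t=\infty$, the error probability may decay rapidly with $\delta$. Apply Theorem 2 to a $\delta/(1+\eta)$-cover of $\Theta$, and use (10) below together with part (ii). This shows that the least dimension is $(1+o(1))N(\delta)$ whenever $\delta,\epsilon\to0$ and $\ln(1/\epsilon)=o(N(\delta))$.

Finally, consider the problem of [9]. A coin of bias $p$ has odds $\theta=p/(1-p)$ in $[\theta_0,\theta_02^\alpha]$. Let $Q(\epsilon,\alpha,\delta)$ be the least dimension of an estimator whose estimate at $t=\infty$ satisfies $\mathbb P(|\log_2(\hat\theta/\theta)|\ge\delta)\le\epsilon$ throughout this interval. Our bounds do not depend on $\theta_0>0$.

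**Theorem 5.** *Let $0<\epsilon\le1/4$, $0<\delta\le1$, and $\alpha\ge12\delta$. With $N=\alpha/(2\delta)$ and $L=\ln(1/\epsilon)$,*

$$\max\Big\{(1-\epsilon)N,\ \frac{\sqrt{NL}}{36}\Big\}\ \le\ Q(\epsilon,\alpha,\delta)\ \le\ N+21\sqrt{NL}.$$

Thus the memory-complexity in qubits is $\log_2N+\frac12\log_2(1+L/N)$, up to a universal additive constant.

## III. Proof of the no-shrinkage theorem and lower bounds

### A. A shared workspace

Let $V$ be a finite set. *Filter rates of size $w$* are transition rates on $V$, indexed by $u\in U$, of the form

$$q_u(a,b)=y_a(u)^*\Gamma_b\,y_a(u)+q^0(a,b),\qquad y_a(u)=(E_a-H(u))^{-1}v_a.\tag{3}$$

Here $H(u)$ is a Hermitian $w\times w$ matrix, affine in $u$. The real numbers $E_a$ are not eigenvalues of $H(u)$ for any $u\in U$. The vectors $v_a\in\mathbb C^w$, the matrices $\Gamma_b\succeq0$, and the numbers $q^0(a,b)\ge0$ do not depend on $u$.

**Lemma 6 (Shared filter).** *Let $q_u$ be a uniform limit on $U$ of filter rates of size $w$. Suppose the continuous-time chain with rates $q_u$ has a unique stationary law $\pi_u$ for each $u\in U$. Then $(\pi_u)$ is attainable in dimension $|V|+w$.*

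*Proof.* Define the *imbalance* of a pmf $\nu$ to be

$$\max_b\Big|\sum_a\nu(a)q_u(a,b)-\nu(b)\sum_aq_u(b,a)\Big|.$$

Small imbalance forces $\nu$ to be close to $\pi_u$, uniformly in $u$. Otherwise, compactness and the continuity of $q_u$ would give two stationary laws for some $u$. It therefore suffices to obtain arbitrarily small imbalance for fixed filter rates (3).

We first add damping. Replace $\Gamma_b$ by $\lambda(\Gamma_b+\lambda I)$ and $q^0$ by $\lambda q^0$. In terms of the new matrices, set

$$\Gamma=\sum_b\Gamma_b\succ0,\qquad B=H(u)-\tfrac i2\Gamma,\qquad y_a=(E_a-B)^{-1}v_a.$$

The new rates $y_a^*\Gamma_by_a+q^0(a,b)$, divided by $\lambda$, tend uniformly to the old ones as $\lambda\downarrow0$. So it suffices to obtain arbitrarily small imbalance for the new rates, with $\lambda$ fixed.

Let $E=\operatorname{diag}(E_a)$, let $W$ be the matrix with columns $v_a$, and write $\Gamma_b=\sum_j\gamma_{bj}\gamma_{bj}^*$. For small $g>0$, consider the following driven system on $\mathbb C^V\oplus\mathbb C^w$:

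$$\begin{aligned}\mathcal L_u={}&-i\left[\begin{pmatrix}E&gW^*\\ gW&H(u)\end{pmatrix},\ \cdot\ \right]+\sum_{b,j}\mathcal D\big[|b\rangle\langle\gamma_{bj}|\big]\\&+g\sum_a\mathcal D\big[|a\rangle\langle a|\big]+g^2\sum_{a,b}q^0(a,b)\,\mathcal D\big[|b\rangle\langle a|\big].\end{aligned}$$

Let $m=|V|+w$, and let $\mathcal L'_u$ be the sum of $\mathcal L_u$ and the generator $\rho\mapsto g^3(\operatorname{tr}(\rho)I/m-\rho)$. On traceless matrices, $e^{T\mathcal L'_u}=e^{-g^3T}e^{T\mathcal L_u}$. Hence $\mathcal L_u'$ has a unique stationary state $\rho$, and every initial state is within $2e^{-g^3T}$ of it at time $T$. This state satisfies $\|\mathcal L_u\rho\|_1\le2g^3$.

Write

$$\rho=\begin{pmatrix}S&Y^*\\ Y&Z\end{pmatrix}.$$

All estimates below are uniform in $u\in U$. The three blocks of $\mathcal L_u\rho=O(g^3)$ read

$$YE-BY=gWS-gZW+O(g\|Y\|+g^3),\tag{4}$$

$$BZ-ZB^*=g(YW^*-WY^*)+O(g^3),\tag{5}$$

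$$\begin{aligned}&-i[E,S]-ig(W^*Y-Y^*W)+\sum_b\operatorname{tr}(\Gamma_bZ)\,|b\rangle\langle b|\\&\quad-g(S-\operatorname{diag}S)+g^2\sum_{a,b}q^0(a,b)\,\mathcal D\big[|b\rangle\langle a|\big](S)=O(g^3).\end{aligned}\tag{6}$$

The eigenvalues of $B$ have negative imaginary parts. The linear maps on the left of (4) and (5) are therefore invertible, and their inverses are bounded on $U$. It follows that $Y=O(g)$ and $Z=O(g^2)$.

For $a\ne b$, equation (6) gives $(i(E_a-E_b)+g)S_{ab}=O(g^2)$, so $S_{ab}=O(g)$. By (4), column $a$ of $Y$ is then

$$Y_a=gS_{aa}y_a+O(g^2).\tag{7}$$

Since $v_a=(E_a-B)y_a$, we have

$$By_ay_a^*-y_ay_a^*B^*=y_av_a^*-v_ay_a^*,\qquad -i(v_a^*y_a-y_a^*v_a)=-y_a^*\Gamma y_a.\tag{8}$$

The first identity, with (5) and (7), yields $Z=g^2\sum_aS_{aa}y_ay_a^*+O(g^3)$. Insert this and (7) into the $b$th diagonal entry of (6). Using the second identity in (8) and dividing by $g^2$, we get

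$$\sum_aS_{aa}\big(y_a^*\Gamma_by_a+q^0(a,b)\big)-S_{bb}\sum_a\big(y_b^*\Gamma_ay_b+q^0(b,a)\big)=O(g).$$

Measure in the standard basis, and report a fixed element of $V$ for outcomes in $\mathbb C^w$. The resulting law is $\nu(a)=S_{aa}+O(g^2)$, so its imbalance is $O(g)$. Taking $g$ small and then $T$ large completes the proof. □

A small filter can evaluate a different polynomial for each candidate. Let $\mathcal F$ be a finite set of linear functionals on $\mathbb R^d$. Let $\mathcal A_s$ consist of the functions $\sum_{f\in\mathcal F}P_f(f(u))$, where the $P_f$ are real polynomials of degree at most $s$. Define

$$H_\tau(u)=-\operatorname{diag}\big(f(u)+j\tau\big)_{f\in\mathcal F,\ 1\le j\le s+1},$$

a matrix of size $|\mathcal F|(s+1)$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 7.** *For each $A\in\mathcal A_s$ and $E\in\mathbb R$, there are real vectors $v^\tau$ such that $\mathbf 1^*(E-H_\tau(u))^{-1}v^\tau\to A(u)$ uniformly on $U$ as $\tau\to\infty$.*

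*Proof.* Define $v^\tau$ by the partial fraction expansions

$$\frac{P_f(z)}{\prod_{j=1}^{s+1}\big(1+\frac{z+E}{j\tau}\big)}=\sum_{j=1}^{s+1}\frac{v^\tau_{f,j}}{z+E+j\tau}.$$

The denominator on the left tends to $1$ uniformly on bounded sets. Put $z=f(u)$ and sum over $f$. □

Now let $A_1,\dots,A_K\in\mathcal A_s$, and suppose no two of them vanish at the same point of $U$. In (3), take $H=H_\tau$, $E_a=0$, $\Gamma_b=\mathbf 1\mathbf 1^*$, $q^0=0$, and the vectors given by Lemma 7. The rates converge uniformly to $q_u(a,b)=A_a(u)^2$.

The balance equations for this chain say that $\pi_u(b)A_b(u)^2$ does not depend on $b$. They determine $\pi_u$ uniquely. By Lemma 6,

$$\pi_u(b)\propto A_b(u)^{-2}\quad\text{is attainable in dimension }K+|\mathcal F|(s+1).\tag{9}$$

Here and below, at a zero of $A_b$, such a law is understood to be the point mass at $b$.

*Proof of Theorem 2.* Using a finite net of the dual unit sphere, choose $\mathcal F$ so that

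$$(1+\eta)^{-1/2}\|v\|\le\max_{f\in\mathcal F}|f(v)|\le\|v\|\quad\text{for all }v.$$

For even $s\geq2$, put $A_b(u)=\sum_{f\in\mathcal F}(f(u)-f(z_b))^s$. Then

$$(1+\eta)^{-s/2}\|u-z_b\|^s\le A_b(u)\le|\mathcal F|\,\|u-z_b\|^s.$$

In particular, $A_b$ vanishes only at $z_b$, so (9) applies. If $z_a$ is nearest to $u$ and $b$ violates (1), then

$$\pi_u(b)\le\big(A_a(u)/A_b(u)\big)^2\le|\mathcal F|^2(1+\eta)^{-s}.$$

Some even $s=O(\ln(K/\epsilon))$ makes the total mass of such $b$ at most $\epsilon/2$. The implied constant depends only on the norm and $\eta$. Now use (9) and Proposition 1, each with $\xi=\epsilon/4$. □

### B. Lower bounds from storage

*Proof of Corollary 3.* Every state satisfies $\operatorname{tr}(M_b\rho)\le\operatorname{tr}M_b$, and $\sum_b\operatorname{tr}M_b=m$. For a uniform bias $p$, it follows that $\mathbb P(|\hat p-p|\le y)\le2ym$. Therefore

$$\mathbb E(\hat p-p)^2\ge\int_0^{1/(2m)}2y(1-2ym)\,dy=\frac1{12m^2}.$$

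For the upper bounds, apply Theorem 2 with $c=0$, $\ell=1$, and $\epsilon=m^{-3}$ to the midpoints of $K$ equal subintervals of $[0,1]$. For each fixed $\eta$, we can take $K=m-O(\ln m)$. The worst-case error is at most $(1+\eta)^2/(4K^2)+m^{-3}$, and the average error is at most $(1+\eta)^2/(12K^2)+m^{-3}$. □

We need the standard asymptotics of covering numbers (cf. [11]). Let $\chi(R)$ be the least number of unit balls that cover a cube of side $R$. Then, for some $\kappa\in(0,\infty)$,

$$\lim_{R\to\infty}\frac{\chi(R)}{R^d}=\kappa,\qquad\lim_{\delta\to0}\delta^dN(\delta)=\kappa\operatorname{vol}\Theta.\tag{10}$$

To see this, first cover $\Theta$ by grid cubes of side $R\delta$. Next, pack such cubes inside $\Theta$ with gaps $D\delta$, where the constant $D$ is so large that no ball of radius $\delta$ meets two cubes. For every $R$, the two constructions give

$$\frac{\chi(R)}{(R+D)^d}\le\liminf_{\delta\to0}\frac{\delta^dN(\delta)}{\operatorname{vol}\Theta}\le\limsup_{\delta\to0}\frac{\delta^dN(\delta)}{\operatorname{vol}\Theta}\le\frac{\chi(R)}{R^d}.$$

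Letting $R\to\infty$ proves (10). A volume comparison shows that $\kappa>0$.

*Proof of Theorem 4(ii).* We use the following theorem of Frenkel and Weiner [5, Theorem 3]. For finitely many states $\rho^{(i)}$ on $\mathbb C^m$ and any measurement, the classical channel $\operatorname{tr}(M_b\rho^{(i)})$ from $i$ to $b$ is a convex combination of deterministic maps, each taking at most $m$ values.

Fix $\eta>0$. Choose an $\eta\delta$-net $G\subset\Theta$ with $|G|\le N(\eta\delta/2)$, and a source for each mean in $G$. Apply the theorem to the resulting states at time $t$. The success probability, averaged over $G$, is at least $1-\epsilon$ and is linear in the channel. Hence some $m$ balls of radius $\delta$ contain all but at most $\epsilon|G|$ points of $G$.

Their centers, together with the missed points, form a $(1+\eta)\delta$-cover of $\Theta$. By (10),

$$m\ge N((1+\eta)\delta)-\epsilon N(\eta\delta/2)=\big((1+\eta)^{-d}-\epsilon(2/\eta)^d+o(1)\big)N(\delta).$$

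Take $\eta=\epsilon^{1/(d+1)}$. □

### C. The cost of confidence

Write $\Delta_h\phi(x)=\phi(x+h)-2\phi(x)+\phi(x-h)$.

**Lemma 8.** *If $z\in\mathbb C$, $0<h\le3$, and $\phi(x)=\ln|e^x-z|$, then $\int_{\mathbb R}|\Delta_h\phi|\le80h$.*

*Proof.* If $z=0$, then $\phi$ is linear. Otherwise, translating $x$ and subtracting an affine function reduces the claim to $\phi(x)=\frac12\ln(\cosh x-\cos\gamma)$, where $\gamma=\arg z$. This function is even. For $x>0$,

$$0\le\phi'(x)\le\tfrac12\coth\tfrac x2\le\frac1x+\frac12,$$

$$|\phi''(x)|=\frac{|1-\cosh x\cos\gamma|}{2(\cosh x-\cos\gamma)^2}\le\frac1{2(\cosh x-1)}\le\frac1{x^2}.$$

The second line uses $|1-\cosh x\cos\gamma|\le\cosh x-\cos\gamma$.

The region $|x|>2h$ contributes at most $2\int_{2h}^\infty h^2(x-h)^{-2}dx=2h$. The region $|x|\le2h$ contributes at most

$$4\int_{-3h}^{3h}\big(\phi(3h)-\phi(x)\big)dx=8\int_0^{3h}x\phi'(x)\,dx\le24h+18h^2\le78h.\qquad\square$$

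*Proof of the lower bounds in Theorem 5.* Put $x=\ln\theta$ and $\bar\delta=\delta\ln2$. Then $x$ ranges over an interval of length $2N\bar\delta$. At each of its points,

$$1-\epsilon\le\sum_{b:\ |\ln\hat\theta_b-x|<\bar\delta}\operatorname{tr}M_b.$$

Integrating over $x$ gives $m\ge(1-\epsilon)N$.

For the other bound, let $h=4\bar\delta<3$. The interval contains $J=\lfloor N/2\rfloor\ge3$ consecutive blocks of length $h$. Let $M$ be the sum of those $M_b$ for which $\ln\hat\theta_b$ lies in an even-numbered block, and let $F(p)=\operatorname{tr}(M\rho_\infty)$.

We recall the degree argument of [1, Lemma 12]. Cesàro convergence implies Abel convergence to the same limit, so

$$F(p)=\lim_{\zeta\downarrow0}\ \zeta\operatorname{tr}\Big(M\big[\mathrm{id}-(1-\zeta)(p\Phi_1+(1-p)\Phi_0)\big]^{-1}\rho_0\Big).$$

By Cramer's rule, the expression under the limit is a ratio of polynomials in $(\zeta,p)$, each of degree at most $m^2$ in $p$. Take the lowest power of $\zeta$ that occurs in the denominator. For all but finitely many $p$, the limit is the ratio of the coefficients of that power.

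Substituting $p=\theta/(1+\theta)$ shows that $F/(1-F)$ agrees, outside a finite set, with a ratio of polynomials in $\theta$ of degree at most $m^2$. The logarithm of its modulus thus has the form

$$\psi(x)=\text{const}+\sum_i\pm\ln|e^x-z_i|,$$

with at most $2m^2$ terms. Lemma 8 gives $\int|\Delta_h\psi|\le160m^2h$.

On the middle half of an even block, $F\ge1-\epsilon$. On the middle half of an odd block, $F\le\epsilon$. Hence

$$|\Delta_h\psi|\ge4\ln\frac{1-\epsilon}{\epsilon}\ge2L$$

almost everywhere on the middle halves of the $J-2$ inner blocks. It follows that $(J-2)hL\le160m^2h$. Since $J-2\ge(J+1)/4\ge N/8$, we conclude that $m^2\ge NL/1280$. □

## IV. Optimal estimators

### A. A coin at every confidence level

In the chain behind (9), a machine that abandons a candidate forgets it. For very small $\epsilon$, we instead move between states belonging to the same candidate, so that the filter can be applied repeatedly. One resonant level for each state makes this possible.

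**Lemma 9 (Selective transitions).** *Let $V'\subset V$. For each $a\in V'$, fix a target $a^-\in V$ and a function $A_a\in\mathcal A_s$. Consider the chain that moves from $a\in V'$ to $a^-$ at rate $A_a(u)^2$, in addition to arbitrary constant rates $q^0$. Its rates are a uniform limit of filter rates of size $|\mathcal F|(s+1)+|V'|$.*

*Proof.* Choose distinct real numbers $E_a$ for $a\in V$. For $e\in V'$, let $v_e^\tau$ be the vector that Lemma 7 gives for $(A_e,E_e)$. Let $P$ be the matrix with these columns. Use the filter

$$H(u)=\begin{pmatrix}H_\tau(u)&\lambda P\\ \lambda P^*&\operatorname{diag}(E_e-\lambda)_{e\in V'}\end{pmatrix}.$$

In (3), give every $a\in V$ the coupling vector $(\mathbf 1,0)$. Let $\Gamma_b$ be the projection onto the coordinates $e\in V'$ with $e^-=b$.

The equation $(E_a-H(u))(y',y'')=(\mathbf 1,0)$ is equivalent to

$$y''_e=t_{ae}(v_e^\tau)^*y',\qquad\Big(E_a-H_\tau(u)-\lambda\sum_et_{ae}v_e^\tau(v_e^\tau)^*\Big)y'=\mathbf 1,$$

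where $t_{ae}=\lambda/(E_a-E_e+\lambda)$. Fix a large $\tau$ and let $\lambda\downarrow0$. We have $t_{ae}=1$ for $e=a$, and $t_{ae}\to0$ otherwise. So the system is invertible for small $\lambda$, and, uniformly on $U$,

$$y_e''\to\begin{cases}(v_a^\tau)^*(E_a-H_\tau(u))^{-1}\mathbf 1,&e=a,\\0,&e\ne a.\end{cases}$$

Now let $\tau\to\infty$ and apply Lemma 7. □

*Proof of the upper bound in Theorem 5.* Keep the notation $x=\ln\theta$ and $\bar\delta=\delta\ln2$. For an integer $K>N$, divide the range of $x$ into $K$ equal cells. Let their midpoints be $x_b=\ln\theta_b$, and let $\delta'=\bar\delta N/K$ be their half-length. Take $u=p$, let $U$ be the range of $p$, and let $\mathcal F$ contain only the identity. Define

$$A_b(p)=\Big(\frac{p-\theta_b(1-p)}{\sqrt{\theta_b}}\Big)^s=\Big(2(1-p)\sqrt\theta\,\sinh\frac{x-x_b}2\Big)^s\in\mathcal A_s.$$

We claim that, for positive integers $r$ and $s$, the family

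$$\pi_p(b)\propto A_b(p)^{-2r}\propto\Big|\sinh\frac{x-x_b}2\Big|^{-2rs}\tag{11}$$

is attainable in dimension $2Kr+s+2$. For $r=1$, (9) gives the better value $K+s+1$.

To prove the claim, use a star with center $o$ and $K$ arms $(b,1),\dots,(b,r)$, and write $(b,0)=o$. Move from $(b,j)$ to $(b,j-1)$ at rate $A_b(p)^2$, and in the reverse direction at a constant rate $\Lambda$. The unique stationary law gives weight $1$ to $o$ and weight $(\Lambda/A_b(p)^2)^j$ to $(b,j)$, up to normalization. If $A_b(p)=0$, it is concentrated at $(b,r)$.

By Lemmas 6 and 9, this law is attainable in dimension $(Kr+1)+(s+1)+Kr$. Report the arm, with an arbitrary report at $o$. As $\Lambda\to\infty$, the mass outside the ends of the arms tends to zero uniformly in $p$. This proves the claim.

On outcome $b$, declare $\hat\theta=\theta_b$. Some midpoint is within $\delta'$ of $x$. On either side of $x$, number the erroneous midpoints outward by $j=0,1,\dots$. The $j$th is at distance at least $\bar\delta+2j\delta'$. Since $\sinh(y)/y$ increases for $y>0$, the error probability under (11) is at most

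$$2\sum_{j\ge0}\Big(\frac{\delta'}{\bar\delta+2j\delta'}\Big)^{2rs}\le2\Big(\frac NK\Big)^{2rs-2}\sum_{j\ge0}\frac1{(2j+1)^2}\le\frac52\Big(\frac NK\Big)^{2rs-2}.$$

If $(rs-1)\ln(K/N)\ge L$, this is at most $\frac52\epsilon^2<\epsilon$. Proposition 1, with $c=0$, $\ell=1$, and small $\xi$, then supplies the required estimator. We meet this condition in two cases.

If $L\le N$, take $K=\lceil N+\sqrt{NL}\rceil$, $r=1$, and $s=1+\lceil2\sqrt{NL}\rceil$. The condition holds because $\ln(K/N)\ge\frac12\sqrt{L/N}$. The dimension is $K+s+1\le N+3\sqrt{NL}+4$.

If $L>N$, take $K=\lceil3N\rceil$, $r=\lceil\sqrt{L/N}\rceil$, and $s=\lceil2\sqrt{NL}\rceil$. Now $\ln(K/N)>1$ and $rs\ge2L\ge L+1$. The dimension is $2Kr+s+2\le18\sqrt{NL}+3$.

Both dimensions are at most $N+21\sqrt{NL}$. □

### B. Optimal memory with the optimal order of samples

The constant $C_2$ in Theorem 2 depends on the codebook, but not on the center or the scale. We therefore build the estimator from rescaled copies of just two machines. Copies of the first locate $\mu$ roughly, using a negligible share of the memory. Copies of the second hold the answers. As in multiscale phase estimation [8], the coarser steps are repeated more often because they are cheaper.

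*Proof of Theorem 4(i).* After a linear change of scale, assume $\Theta\subset[-1,1]^d$. Fix constants $\omega\ge1$ and $R>2\omega$, to be chosen at the end, and let $\delta$ be small.

*A trial.* Apply Theorem 2 with the sup norm, $U=[-1,1]^d$, the codebook $\{0,\pm\frac12,\pm1\}^d$, approximation factor $2$, and error $1/200$. Let $m_0$ be the resulting dimension and $C_2\ge1$ the time constant.

A trial with center $c$ and scale $\ell\le2$ starts this machine afresh. After each sample, it stops with probability $\ell^2/(200C_2)$, and upon stopping it measures the memory. Its expected length is $200C_2/\ell^2$. The probability that it stops before time $C_2/\ell^2$ is at most $1/200$.

Every point of $U$ is within $1/4$ of a codeword. So if $|\mu-c|_\infty\le\ell$, then with probability at least $0.99$ the trial returns a codeword $z$ satisfying

$$|\mu-(c+\ell z)|_\infty\le\ell/2.\tag{12}$$

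For odd $n$, the coordinatewise median of $n$ independent trials is again a codeword. It violates (12) only if at least half of the trials do, which has probability at most $2^n(0.01)^{n/2}=5^{-n}$.

*The search.* Put $\ell_j=2^j\omega\delta$, and choose $J$ so that $\ell_J\in[1,2)$. Let $n_j=n_0+2j$, where $n_0$ is an odd integer with $5^{-n_0}\le\epsilon$.

Start with $c=0$. For $j=J,J-1,\dots,1$, run $n_j$ trials with center $c$ and scale $\ell_j$. Then replace $c$ by $c+\ell_jz$, where $z$ is their coordinatewise median. Except with probability $\sum_{j\geq1}5^{-n_j}\le\epsilon/3$, the final center satisfies $|\mu-c|_\infty\le\omega\delta$.

Whatever the outcomes, the center at stage $j$ lies in $\ell_j\mathbb Z^d\cap[-4,4]^d$. It thus has at most $(10/\ell_j)^d$ possible values. The tally of outcomes within the stage has at most $(n_j+1)^{5^d}$ values. Take the direct sum of one copy of $\mathbb C^{m_0}$ for each stage, center, and tally. The update measures which summand is occupied and performs the step prescribed there, so it is time-invariant.

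The dimension and the expected duration of the search are at most

$$\sum_{j=1}^Jm_0\Big(\frac{10}{\ell_j}\Big)^d(n_j+1)^{5^d}\le\frac{C_3}{(\omega\delta)^d},\qquad\sum_{j=1}^J\frac{200C_2n_j}{\ell_j^2}\le\frac{C_3}{\delta^2},$$

respectively. The constant $C_3$ depends on $\epsilon$, but not on $\omega$, $R$, or $\delta$.

*The final stage.* Cover $U'=[-R/2,R/2]^d$ by $K=\chi((1+\eta)R)$ balls of radius $1/(1+\eta)$, with centers $z_b$. Apply Theorem 2 to this codebook and $U'$, with the given norm and error $\epsilon/3$. Call the resulting time constant $C_2'$.

For every $c'\in(R-2\omega)\delta\,\mathbb Z^d$ such that $c'+\delta U'$ meets $\Theta$, add to the direct sum a copy of this machine with center $c'$ and scale $\delta$. When the search ends, round $c$ to a nearest lattice point $c'$ and enter that copy permanently. If no such copy is present, enter an arbitrary one. Outcome $b$ in copy $c'$ gives the estimate $c'+\delta z_b$. During the search, the estimate is arbitrary.

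A successful search gives

$$|\mu-c'|_\infty\le\omega\delta+(R-2\omega)\delta/2=R\delta/2.$$

In that case the copy is present and $(\mu-c')/\delta\in U'$. After $C_2'/\delta^2$ or more further samples, (1) shows that the estimate is within $\delta$ of $\mu$, except with probability $\epsilon/3$. By Markov's inequality, the search lasts longer than $3C_3/(\epsilon\delta^2)$ with probability at most $\epsilon/3$. Thus (2) holds for all

$$t\ge(3C_3/\epsilon+C_2')/\delta^2.$$

*The dimension.* As $\delta\to0$, the number of final copies is $(1+o(1))\operatorname{vol}\Theta/((R-2\omega)\delta)^d$. By (10), the total dimension $m$ satisfies

$$\limsup_{\delta\to0}\frac m{N(\delta)}\le\frac{C_3}{\omega^d\,\kappa\operatorname{vol}\Theta}+\frac{K+C_1\ln(3K/\epsilon)}{\kappa(R-2\omega)^d}.$$

The first term is arbitrarily small for large $\omega$. With $\omega$ fixed, the second tends to $(1+\eta)^d$ as $R\to\infty$, again by (10). Since $\eta$ can be replaced by any smaller positive number, the theorem follows. □

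## V. Discussion

Two features of quantum dynamics remove shrinkage. First, a Hamiltonian may depend on the sample with either sign and at any scale, whereas classical transition rates must stay nonnegative. This allows the zooming of Proposition 1. Second, all candidates can use the same workspace without losing their identity. This gives the additive overhead of Lemma 6. The saving does not come from extra storage capacity, since the proof of Theorem 4(ii) applies even to a device that knows $\mu$.

Several questions remain. The sample bound in Theorem 4 is for fixed $\eta$ and $\epsilon$, and we have not determined its best dependence on them. For $d\ge2$, Remark 1 settles the memory requirement when $\epsilon\to0$ and $\ln(1/\epsilon)=o(N(\delta))$, but we do not have the analogue of Theorem 5 for smaller $\epsilon$. Finally, as in [1], our channels are noiseless and exactly specified. A memory that is fully dephased after every sample is classical, so shrinkage must return as noise increases. It would be interesting to find the rate at which it does.
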